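\documentclass[11pt]{article}
\usepackage{geometry,amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\renewcommand{\hat}{\widehat}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toD}{\overset{\mathcal D}{\rightarrow}}

\title{\bfseries\Large De-biased lasso for Cox models with arbitrary stratification:
necessary and sufficient conditions for valid inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transplant registries record many risk factors on patients who are spread over many centers. Xia, Nan and Li proposed a de-biased lasso via quadratic programming for the stratified Cox models used with such data. They proved asymptotic normality for a fixed number of large strata, under a condition that requires $L^2sp\log p=o(\sqrt N)$. Here $N$ is the sample size, $p$ the number of covariates, $s$ the number of nonzero coefficients, and $L$ the $\ell_1$ operator norm of the inverse information matrix. We determine when this estimator is valid. The number and sizes of the strata can be arbitrary, and the growth condition weakens to $p+\min(L,\sqrt s)\,s\log p=o(\sqrt N)$. If the information matrix has bounded eigenvalues and $\log p=O(N^{1/5})$, the first term can be replaced by $\min(p,\,Ls\sqrt{\log p},\,s^2\log p)$. Hence $p$ may far exceed $N$, without sample splitting and without sparsity of the inverse information matrix. Both conditions are also necessary for this estimator, including the logarithmic factors, even with one stratum of identically distributed subjects.\\[0.3cm]
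\textbf{Keywords:} Confidence intervals; diverging number of strata; high-dimensional covariates; quadratic programming; statistical inference.
\end{abstract}

\section{Introduction}

Graft survival after kidney transplantation differs between transplant centers. Registry analyses often account for this by giving each center its own baseline hazard in a Cox model. Xia, Nan and Li (2023a) fitted such models with 94 covariates to the Scientific Registry of Transplant Recipients, and introduced for this purpose the de-biased lasso via quadratic programming (DBL-QP). Their Theorem 3.1 gives asymptotic normality when the number of strata is fixed, the stratum fractions $n_k/N$ have limits $r_k>0$, and
\begin{equation}\label{old}
L^2\Big\{\max_k|n_k/N-r_k|+s\sqrt{\log (p)/N}\Big\}\,p\sqrt{\log p}\rightarrow0 .
\end{equation}
Here $s$ is the sparsity of the regression vector and $L$ is the $\ell_1$ operator norm of the inverse information matrix.

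Two questions remain. The first concerns the strata. The three age groups in that study have between 43 and 107 centers, with median center sizes between 27 and 32, which is far from a few very large strata. The second concerns the dimension. Condition \eqref{old} multiplies $L^2$, $s$ and $p$, so it excludes $p\ge\sqrt N$ however sparse the model is. One would like to know which restrictions come from the estimator and which from its analysis.

De-biasing goes back to Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014). For unstratified Cox models with $p>N$, Fang et al.\ (2017), Kong et al.\ (2021) and Yu et al.\ (2021) assume that the relevant columns of the inverse information matrix are sparse. With $s_\Theta$ nonzero entries per column, the last paper requires at least $L^2s\,s_\Theta\log^{3/2}(Np)=o(\sqrt N)$. Xia, Nan and Li (2023b) avoid this sparsity but require $L^2sp\log p=o(\sqrt N)$. In linear regression the quadratic program needs no sparse inverse, because its solution does not involve the responses. Cai et al.\ (2023) obtain a similar conclusion for binary outcomes by reweighting and sample splitting. In DBL-QP the program and the score use the same failure times, and this dependence is the main difficulty.

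We answer both questions without changing the point estimator. Our theorem holds for any stratification, from matched pairs to one stratum, and contains the theorem of Xia, Nan and Li (2023a). Table \ref{tab} compares the growth conditions. We also prove that none of the entries in its last column can be weakened.

\begin{table}[ht]
\centering
\caption{Quantities that must be $o(\sqrt N)$, when $\log p=O(N^{1/5})$}\label{tab}
\small
\begin{tabular}{lll}
\hline
Setting & Condition \eqref{old} & Theorem \ref{thm:sharp}\\ \hline
General & $L^2sp\log p$ & $p+\min(L,\sqrt s)s\log p$\\
$s=p$, $L$ bounded & $p^2\log p$ & $p\log p$\\
$p\ge\sqrt N$, bounded eigenvalues, $L$ bounded & not covered & $s\log p$\\
$p\ge\sqrt N$, bounded eigenvalues, $L$ unrestricted & not covered & $s^2\log p$\\ \hline
\end{tabular}
\end{table}

The proof compares each estimated direction with a noiseless lasso direction, instead of a column of the inverse information matrix. Van de Geer (2019) used such directions in linear regression. We count their nearly active coordinates with an eigenvalue argument like that of Bickel et al.\ (2009). A concentration inequality that does not depend on the stratification then controls the sampling error. Two features of our counterexamples have precedents: the critical dimension $\sqrt N$ (Portnoy, 1988; Lin et al., 2024), and the bias caused by correlation between an estimated weight matrix and an estimating function (Newey and Smith, 2004).

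Section \ref{sec:method} describes the estimator. Section \ref{sec:theory} gives the sufficient conditions and Section \ref{sec:sharp} their necessity. Section \ref{sec:end} discusses the scope of the results. The regularity conditions are in the Appendix, and the Supplement contains the proofs.

\section{De-biased lasso via quadratic programming with arbitrary strata}\label{sec:method}

Subject $i\in\{1,\dots,N\}$ belongs to a given stratum $k(i)$ and has covariates $X_i\in\mathbb R^p$, failure time $T_i$ and censoring time $C_i$. Subjects are independent but need not be identically distributed. Given $X_i$, the times $T_i$ and $C_i$ are independent, and $T_i$ has hazard $\lambda_{0k(i)}(t)\exp(X_i^T\beta^0)$. We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1(T_i\le C_i)$. All of these objects may change with $N$.

For a matrix $A$, let $\|A\|_\infty$ be the largest absolute entry and $\|A\|_{1,1}$ the largest $\ell_1$ norm of a column. For positive semidefinite $A$, put $\|x\|_A=(x^TAx)^{1/2}$. The $j$th unit vector is $e_j$, and $\log p$ is read as $\log2$ when $p=1$.

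\subsection{Estimation method}

The risk-set distribution of stratum $k$ at $(t,\beta)$ gives $X_i$, for $k(i)=k$, mass proportional to $1(Y_i\ge t)\exp(X_i^T\beta)$. Let $\hat\eta_k(t;\beta)$ be its mean. The lasso estimator $\hb$ minimizes $\ell(\beta)+\lambda\|\beta\|_1$, where
\[
\ell(\beta)=-\frac1N\sum_{i=1}^N\delta_i\Big\{X_i^T\beta-\log\sum_{j:\,k(j)=k(i)}1(Y_j\ge Y_i)e^{X_j^T\beta}\Big\}.
\]
Put $\hS=N^{-1}\sum_i\delta_i\{X_i-\hat\eta_{k(i)}(Y_i;\hb)\}^{\otimes2}$. The DBL-QP estimator is $\hat b=\hb-\hT\dot\ell(\hb)$, where the $j$th row $\hat m_j^T$ of $\hT$ solves
\begin{equation}\label{qp}
\min_m\{m^T\hS m:\ \|\hS m-e_j\|_\infty\le\gamma\}.
\end{equation}
For a loading vector $c$ we use the variance estimate $\hat\sigma_c^2=c^T\hT\hS\hT^Tc$. Solutions of \eqref{qp} differ by null vectors of $\hS$, and $\dot\ell(\hb)$ lies in the range of $\hS$. So $\hat b$ and $\hat\sigma_c$ do not depend on the solution chosen.

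The dual of \eqref{qp} is to minimize
\begin{equation}\label{dual}
F_j(m)=\tfrac12m^T\hS m-m^Te_j+\gamma\|m\|_1 .
\end{equation}
A minimizer $\hat m$ of $F_j$ is feasible by its subgradient condition. Every feasible $m$ satisfies $\hat m^T\hS m\ge\hat m^Te_j-\gamma\|\hat m\|_1=\hat m^T\hS\hat m$, so $\hat m$ solves \eqref{qp}. We take $\hat m_j$ to be a minimizer of $F_j$.

\subsection{The role of the tuning parameter}

Let $\Sigma=E\ddot\ell(\beta^0)$ be the information matrix at sample size $N$, and let $\Theta=\Sigma^{-1}$. Let $m_j$ minimize \eqref{dual} with $\Sigma$ in place of $\hS$. Put
\[
u=\sum_jc_jm_j,\quad \hat u=\sum_jc_j\hat m_j,\quad h=\hb-\beta^0,\quad
\bar R=\dot\ell(\hb)-\dot\ell(\beta^0)-\ddot\ell(\beta^0)h .
\]
Then
\begin{equation}\label{dec}
c^T(\hat b-\beta^0)=-u^T\dot\ell(\beta^0)+\overbrace{(c-\Sigma u)^Th}^{I}
-\overbrace{u^T\{\ddot\ell(\beta^0)-\Sigma\}h}^{II}
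-\overbrace{u^T\bar R}^{III}-\overbrace{(\hat u-u)^T\dot\ell(\hb)}^{IV}.
\end{equation}
Term $I$ is the shrinkage bias left by the constraint, and it calls for a small $\gamma$. Term $III$ comes from the curvature of the score. Term $IV$ comes from using the data twice. Its size is governed by the number of nearly active constraints in \eqref{qp}, so in high dimensions it calls for a large $\gamma$.

\section{Valid statistical inference with arbitrary strata}\label{sec:theory}

Let $s\ge1$ bound the number of nonzero entries of $\beta^0$, and let $L\ge1$ bound $\|\Theta\|_{1,1}$. Let $s_\Theta$ be the largest number of nonzero entries in a column of $\Theta$; the value $s_\Theta=p$ is allowed. The tuning parameters $\lambda>0$ and $\gamma\ge0$ are deterministic. The constant $C_0$ below depends only on the constants in the Appendix. If $s\ge p$, it may be any positive number.

\begin{theorem}\label{thm:main}
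Let Assumptions \ref{a1}--\ref{a4} hold, with any number and sizes of strata. Suppose that $\lambda\ge C_0\sqrt{\log(p)/N}$, that
\begin{equation}\label{growth}
\sqrt N\,\{\gamma s\lambda+\min(L,\sqrt s)\,s\lambda^2\}\rightarrow0,
\end{equation}
and that one of the following holds:
\begin{enumerate}
\item[(a)] $p=o(\sqrt N)$;
\item[(b)] $\lambda_{\max}(\Sigma)=O(1)$, $d=o(\sqrt N)$ and $\lambda+d\lambda^2=o(\gamma)$, where $d=\min(s_\Theta,L/\gamma,\gamma^{-2})$.
\end{enumerate}
Then all the programs \eqref{qp} are feasible with probability tending to one. For any deterministic $c$ with $\|c\|_2=1$ and $\|c\|_1\le a_*$, where $a_*$ is a constant,
\begin{equation}\label{clt}
\sqrt N\,c^T(\hat b-\beta^0)/\hat\sigma_c\toD\mathcal N(0,1).
\end{equation}
If also $\gamma L\to0$, then $\hat\sigma_c^2$ and $c^T\hT c$ both equal $c^T\Theta c\,\{1+o_P(1)\}$, so either may be used in \eqref{clt}.
\end{theorem}

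Part (a) alone contains the earlier result.

\begin{corollary}\label{cor:old}
Under the hypotheses of Theorem 3.1 of Xia, Nan and Li (2023a), with the sparsity counted as at least one, Theorem \ref{thm:main}(a) applies and $\gamma L\to0$. Hence $\sqrt Nc^T(\hat b-\beta^0)/(c^T\hT c)^{1/2}\toD\mathcal N(0,1)$.
\end{corollary}

Part (b) allows $p$ to exceed $N$ with nothing assumed about $\Theta$ beyond its eigenvalues.

\begin{corollary}\label{cor:dense}
Let Assumptions \ref{a1}--\ref{a4} hold, with $\lambda_{\max}(\Sigma)=O(1)$ and $\log p=O(N^{1/4})$. Let $\lambda=C_1\sqrt{\log(p)/N}$ for a constant $C_1\ge C_0$. Then \eqref{clt} holds whenever $N^{1/4}\gamma\to\infty$ and $\gamma s\sqrt{\log p}\to0$. Such a $\gamma$ exists if $s^2\log p=o(\sqrt N)$.
\end{corollary}

This $\gamma$ is of much larger order than $\sqrt{\log(p)/N}$, the usual choice in linear regression. Confidence intervals and tests of several contrasts follow as usual.

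\begin{corollary}\label{cor:ci}
Under the conditions of Theorem \ref{thm:main}, the interval $c^T\hat b\pm z_{\alpha/2}\hat\sigma_c/\sqrt N$, with $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, covers $c^T\beta^0$ with probability tending to $1-\alpha$. If $J$ has a fixed number $m_*$ of rows, $\|J^T\|_{1,1}=O(1)$, and $\lambda_{\min}(JJ^T)$ is bounded away from zero, then
\[
N(J\hat b-J\beta^0)^T(J\hT\hS\hT^TJ^T)^{-1}(J\hat b-J\beta^0)\toD\chi^2_{m_*}.
\]
\end{corollary}

\section{Necessity of the growth conditions}\label{sec:sharp}

Fix a constant $A$, sequences of integers $p\ge2$ and $1\le s\le p$, and a sequence $L\ge1$. Let $\mathcal P$ be the class of models that have at most $p$ covariates, at most $s$ nonzero coefficients and $\|\Theta\|_{1,1}\le AL$, and that satisfy Assumptions \ref{a1}--\ref{a4} with $M=M_1=M_2=1/\epsilon_0=A$. Let $\mathcal P^\circ$ be the subclass with $\lambda_{\max}(\Sigma)\le A$.

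Call a deterministic sequence $\gamma\in[0,1)$ \emph{valid} for a class if $\sqrt N(\hat b_j-\beta_j^0)/\hat\sigma_{e_j}\toD\mathcal N(0,1)$ along every sequence of models in the class and every sequence of coordinates $j$.

\begin{theorem}\label{thm:sharp}
Let $A$ exceed a suitable absolute constant. Let $\log p=O(N^{1/5})$ and $\lambda=C_1\sqrt{\log(p)/N}$, with a constant $C_1\ge C_0$.
\begin{enumerate}
\item[(i)] A valid $\gamma$ exists for $\mathcal P$ if and only if
\[
p+\min(L,\sqrt s)\,s\log p=o(\sqrt N).
\]
\item[(ii)] A valid $\gamma$ exists for $\mathcal P^\circ$ if and only if
\[
\min\big(p,\ Ls\sqrt{\log p},\ s^2\log p\big)+\min(L,\sqrt s)\,s\log p=o(\sqrt N).
\]
\end{enumerate}
Both statements remain true if the classes are restricted to one stratum of identically distributed subjects who are censored only at the end of the study.
\end{theorem}

Thus arbitrary stratification does not change the growth conditions. The largest eigenvalue does change them. Without a bound on it, DBL-QP with $\gamma\to0$ can fail at $p\asymp\sqrt N$ even though $\beta^0=0$ and $L$ is bounded (Lemma \ref{l8} with $a=1$).

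\section{Concluding remarks}\label{sec:end}

DBL-QP is justified for data with many small centers, and for sparse models with more covariates than subjects. In the second case $\gamma$ must be large enough to keep the estimated directions from fitting noise in the score.

The results have three limitations. First, Theorem \ref{thm:sharp} describes DBL-QP and is not a lower bound for all procedures. Second, as in the earlier theory, the tuning parameters are deterministic, so cross-validated choices are not covered. Third, covariates are fixed in time and cumulative hazards are bounded, whereas Yu et al.\ (2021) allow time-dependent covariates and unbounded follow-up in the unstratified model.

\appendix
\section{Regularity conditions}

The constants below do not depend on $N$. Write $\Lambda_{0k}(t)=\int_0^t\lambda_{0k}$.

\begin{assumption}\label{a1}
$\|X_i\|_\infty\le M$ almost surely, for every $i$.
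\end{assumption}
\begin{assumption}\label{a2}
$|X_i^T\beta^0|\le M_1$ almost surely, for every $i$.
\end{assumption}
\begin{assumption}\label{a3}
$C_i\le\tau<\infty$ for every $i$, and $\max_k\Lambda_{0k}(\tau)\le M_2$.
\end{assumption}
\begin{assumption}\label{a4}
$\lambda_{\min}(\Sigma)\ge\epsilon_0>0$.
\end{assumption}

The first two are Assumptions B.1 and B.2 of Xia, Nan and Li (2023a). The third follows from their B.2 and B.3, because $P(Y_i\ge\tau)\le\exp\{-e^{-M_1}\Lambda_{0k(i)}(\tau)\}$. The fourth is the finite-sample form of their B.5. It concerns only the total information, so individual strata may carry none. Their B.4, on convergence of the variation process, is not needed.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

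Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.

Bobkov, S. G. and G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1--28.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{J. Amer. Statist. Assoc.} 118, 1319--1332.

Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. \emph{J. R. Stat. Soc. B} 79, 1415--1437.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. \emph{Ann. Statist.} 41, 1142--1165.

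Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.

Kong, S., Yu, Z., Zhang, X. and Cheng, G. (2021). High-dimensional robust inference for Cox regression models using desparsified Lasso. \emph{Scand. J. Statist.} 48, 1068--1095.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. \emph{Electron. J. Stat.} 13, 2970--3008.

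van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.

Xia, L., Nan, B. and Li, Y. (2023a). De-biased lasso for stratified Cox models with application to the national kidney transplant data. \emph{Ann. Appl. Stat.} 17, 3550--3569. arXiv:2211.08868.

Xia, L., Nan, B. and Li, Y. (2023b). Statistical inference for Cox proportional hazards models with a diverging number of covariates. \emph{Scand. J. Statist.} 50, 550--571.

Yu, Y., Bradic, J. and Samworth, R. J. (2021). Confidence intervals for high-dimensional Cox models. \emph{Statist. Sinica} 31, 243--267. arXiv:1803.01150.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 217--242.
\par}

\newpage
\setcounter{section}{0}
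\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\bfseries\Large Supplement}\end{center}

Lemmas \ref{l1}--\ref{l5} lead to Theorem \ref{thm:main}. Lemmas \ref{l6}--\ref{l8} give the counterexamples. The positive constants $C$ and $c_1$ may change from line to line and never depend on the stratification. We abbreviate ``with probability tending to one'' as w.h.p.

\section{Technical Lemmas}

Put $w_i=\exp(X_i^T\beta^0)$ and $N_i(t)=\delta_i1(Y_i\le t)$. The compensator of $N_i$ is $A_i(t)=\int_0^t1(Y_i\ge t')w_i\,d\Lambda_{0k(i)}(t')$. For a family of processes $f=(f_i)$, write
\[
\bN f=\frac1N\sum_i\int_0^\tau f_i\,dN_i,\qquad \bA f=\frac1N\sum_i\int_0^\tau f_i\,dA_i .
\]
Let $r_i(t)=X_i-\hat\eta_{k(i)}(t;\beta^0)$. Let $V_i(t)$ be the covariance matrix of the risk-set distribution of stratum $k(i)$ at $(t,\beta^0)$. Both are predictable. By their definitions, $\bA V=\bA(rr^T)$, and $\bA(rf)=0$ whenever $f_i$ depends on $i$ only through $k(i)$. Define
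\[
U=\bN r=-\dot\ell(\beta^0),\qquad H=\bA(rr^T),\qquad S=\bN(rr^T),\qquad D=\bN V=\ddot\ell(\beta^0).
\]
The last three all have mean $\Sigma$, and $\|\Sigma\|_\infty\le4M^2$.

\begin{lemma}\label{l1}
Let Assumptions \ref{a1}--\ref{a4} hold and let $G\in\{H,S,D\}$. Fix $x$ and $y$ with $\|y\|_1\le1$. Let $Z$ be either $y^T(G-\Sigma)x$, or $(\bN-\bA)f$ for a predictable $f$ with $|f|\le C(|r^Tx|+\|x\|_V)$. For $t>0$,
\begin{equation}\label{bern}
P\big\{|Z|>C(\|x\|_\Sigma\sqrt{t/N}+\|x\|_1t/N)\big\}\le2e^{-t}.
\end{equation}
Also, given a set of $n$ coordinates, with probability at least $1-2e^{-t}$ every $x$ supported on that set satisfies
\begin{equation}\label{net}
|x^T(G-\Sigma)x|\le C\big\{\sqrt{n(n+t)/N}+n(n+t)/N\big\}\|x\|_\Sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $H^{-i}$ be $H$ computed without subject $i$, keeping the divisor $N$. Suppose $i$ is at risk together with other members of its stratum of total weight $W>0$. Deleting $i$ lowers the weighted sum of squares $\sum_jw_jr_jr_j^T$ of this risk set by exactly $w_i(1+w_i/W)r_ir_i^T$. If $i$ is alone, nothing changes. We have $w_i/W\le e^{2M_1}$ and $A_i(\tau)\le C$. Hence, for arbitrary $y$, the differences $\partial_i=y^T(H-H^{-i})x$ satisfy
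\[
|\partial_i|\le\frac{C\|y\|_1}N\int|r_i^Tx|\,dA_i\le\frac{C\|x\|_1\|y\|_1}N,\qquad
\sum_i\partial_i^2\le\Upsilon:=\frac{C\|y\|_1^2Q}N,
\]
where $Q=x^THx$. The second bound uses the Cauchy--Schwarz inequality.

Take $Z=y^T(H-\Sigma)x$. Write $\phi(z)=e^z-1-z$ and $\operatorname{Ent}(F)=E(F\log F)-EF\log EF$. Theorem 6.6 of Boucheron et al.\ (2013) applies to any function $Z$ of independent variables such that $Z-\partial_i$ does not depend on the $i$th variable. It states that
\[
\operatorname{Ent}(e^{\theta Z})\le\sum_iE\{e^{\theta Z}\phi(-\theta\partial_i)\}.
\]
Since $\phi(z)\le z^2$ for $|z|\le1$, the right side is at most $\theta^2E(\Upsilon e^{\theta Z})$ when $|\theta|\le c_1N/(\|x\|_1\|y\|_1)$. We now follow Bobkov and G\"otze (1999). The variational formula for entropy gives
\[
2\theta^2E(\Upsilon e^{\theta Z})\le\operatorname{Ent}(e^{\theta Z})+Ee^{\theta Z}\log Ee^{2\theta^2\Upsilon}.
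\]
For $\theta>0$ in the above range, therefore,
\[
\frac{d}{d\theta}\,\frac{\log Ee^{\theta Z}}\theta=\frac{\operatorname{Ent}(e^{\theta Z})}{\theta^2Ee^{\theta Z}}\le\frac{\log Ee^{2\theta^2\Upsilon}}{\theta^2}.
\]
The right side is nondecreasing in $\theta$. Integrating, and treating $-Z$ in the same way, we obtain
\begin{equation}\label{herbst}
\log Ee^{\theta Z}\le\log E\exp(C\theta^2\|y\|_1^2Q/N).
\end{equation}

First take $y=x$ and $0\le\theta\le c_1N/\|x\|_1^2$. The right side of \eqref{herbst} is then at most $\frac12\log Ee^{\theta Q}$, so
\begin{equation}\label{self}
\log Ee^{\theta Q}\le2\theta\|x\|_\Sigma^2 .
\end{equation}
For $\|y\|_1\le1$, inserting \eqref{self} in \eqref{herbst} gives
\begin{equation}\label{mgf}
\log Ee^{\theta Z}\le C\theta^2\|x\|_\Sigma^2/N\qquad\text{for }|\theta|\le c_1N/\|x\|_1 .
\end{equation}

Next let $Z=(\bN-\bA)f$. Here $|f|\le C\|x\|_1$ and $\bA f^2\le CQ$. The exponential supermartingale of the counting processes gives $E\exp\{2\theta Z-N\bA\phi(2\theta f/N)\}\le1$. By the Cauchy--Schwarz inequality, $Ee^{\theta Z}\le\{E\exp(C\theta^2Q/N)\}^{1/2}$ for $|\theta|\le c_1N/\|x\|_1$. So \eqref{mgf} holds again. The variables $y^T(S-H)x$ and $y^T(D-H)x$ are of this form. Chernoff's bound now proves \eqref{bern} in all cases.

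On $n$ coordinates, $\|x\|_1\le C\sqrt n\|x\|_\Sigma$. Apply \eqref{bern} with $y=x/\|x\|_1$ on a $1/4$-net of the $\|\cdot\|_\Sigma$ unit sphere with at most $9^n$ points. The supremum of the absolute quadratic form is at most twice its maximum on the net, which gives \eqref{net}.
\end{proof}

Since $x^TU=(\bN-\bA)(r^Tx)$, the lemma gives $P(\|U\|_\infty>\lambda/2)\le2p\exp(-c_1N\lambda^2)$ for $\lambda\le1$. We choose $C_0$ with $c_1C_0^2\ge2$. Then $\|U\|_\infty\le\lambda/2$ w.h.p.\ if $N\lambda^2\to\infty$.

Lemmas \ref{l2}--\ref{l5} assume the hypotheses of Theorem \ref{thm:main}, with \eqref{growth} replaced by its consequence
\begin{equation}\label{weak}
\gamma\to0,\qquad s\lambda\to0,\qquad \rho:=\min(L,\sqrt s)s\lambda^2=O(N^{-1/2}).
\end{equation}
In case (a) put $d=p$. In both cases $d=o(\sqrt N)$, $\log p=O(\sqrt N)$ and $ds\lambda^2\to0$.

The subgradient condition for $m_j$ reads
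\begin{equation}\label{kkt}
\Sigma m_j=e_j-\gamma z_j,\qquad\|z_j\|_\infty\le1,\qquad z_j^Tm_j=\|m_j\|_1 .
\end{equation}
Let $B_j=\{1,\dots,p\}$ in case (a) and $B_j=\{l:|z_{jl}|>1/2\}$ in case (b). This deterministic set contains the support of $m_j$.

\begin{lemma}\label{l2}
For every $j$, we have $\|m_j\|_\Sigma\le C$, $\|m_j-\Theta e_j\|_\Sigma^2\le\gamma L$, $|B_j|\le Cd$ and $\|m_j\|_1\le\min(L,C\sqrt d)$.
\end{lemma}

\begin{proof}
By \eqref{kkt}, $\|m_j\|_\Sigma^2\le m_j^Te_j\le\epsilon_0^{-1/2}\|m_j\|_\Sigma$. Also $\|\Theta e_j\|_\Sigma\le\epsilon_0^{-1/2}$. The vector $x=\Theta e_j-m_j$ satisfies $\Sigma x=\gamma z_j$, so
\[
\|x\|_\Sigma^2=\gamma z_j^Tx\le\gamma(\|\Theta e_j\|_1-\|m_j\|_1)\le\gamma\min(L,\sqrt{s_\Theta}\|x\|_2).
\]
It follows that $\|m_j\|_1\le L$; when $\gamma=0$ this holds because $x=0$. In case (b),
\[
\gamma^2|B_j|/4\le\|\Sigma x\|_2^2\le C\|x\|_\Sigma^2\le C\min(\gamma^2s_\Theta,\gamma L,1)=C\gamma^2d .
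\]
Finally, $\|m_j\|_1\le|B_j|^{1/2}\|m_j\|_2\le C\sqrt d$.
\end{proof}

Let $\mathcal X=\{e_j,m_j:j\le p\}$. As $\sqrt d\lambda\to0$, \eqref{bern} and a union bound give, for $G\in\{H,S,D\}$,
\begin{equation}\label{sup}
\|U\|_\infty+\max_{x\in\mathcal X}\|(G-\Sigma)x\|_\infty=O_P(\lambda),\qquad\max_{x\in\mathcal X}\|x\|_G=O_P(1).
\end{equation}

\begin{lemma}\label{l3}
$\|h\|_1=O_P(s\lambda)$ and $\|h\|_D^2=O_P(s\lambda^2)$.
\end{lemma}

\begin{proof}
The argument is that of Huang et al.\ (2013). Let $V^\alpha$ be the risk-set covariance at $\beta^0+\alpha h$, for $0\le\alpha\le1$. The risk-set probabilities change by a factor of at most $e^{2M\alpha\|h\|_1}$. A variance is a minimum over centerings, so
\begin{equation}\label{tilt}
e^{-2M\alpha\|h\|_1}V\preceq V^\alpha\preceq e^{2M\alpha\|h\|_1}V .
\end{equation}
Integrate over $\alpha$ and use $\|\dot\ell(\hb)\|_\infty\le\lambda$ to get
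\[
\frac{\|h\|_D^2}{1+2M\|h\|_1}\le h^T\{\dot\ell(\hb)-\dot\ell(\beta^0)\}\le(\lambda+\|U\|_\infty)\|h\|_1 .
\]
We have $\|h\|_1\le C\sqrt s\|h\|_2$ trivially if $s\ge p$ or $p$ is bounded. Otherwise, passing to subsequences, we may assume $p\to\infty$. Then $\|U\|_\infty\le\lambda/2$ w.h.p. Convexity gives $\|\hb\|_1\le\|\beta^0\|_1+\|h\|_1/2$, and hence $\|h\|_1\le4\sqrt s\|h\|_2$.

By \eqref{sup} and $s\lambda\to0$, it follows that $\|h\|_D^2\ge c_1\|h\|_1^2/s$ w.h.p. Thus $\|h\|_1\le O_P(s\lambda)(1+2M\|h\|_1)$, and both claims follow.
\end{proof}

The next lemma shows that plugging $\hb$ into $\hS$ has only a second-order effect. Put $\Delta_i(t)=\hat\eta_{k(i)}(t;\beta^0+h)-\hat\eta_{k(i)}(t;\beta^0)$ and $R=\Delta-Vh$. Then $-\dot\ell(\hb)=U-\bN\Delta$ and $\bar R=\bN R$. Let $K^\alpha(x,h,h)$ be the mixed third central moment of $(x^TX,h^TX,h^TX)$ under the risk-set distribution at $\beta^0+\alpha h$. Taylor's formula gives
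\begin{equation}\label{taylor}
x^T\Delta=\int_0^1x^TV^\alpha h\,d\alpha,\qquad x^TR=\int_0^1(1-\alpha)K^\alpha(x,h,h)\,d\alpha .
\end{equation}
If $\|h\|_1\le1$, then \eqref{tilt} and Assumption \ref{a1} yield
\begin{equation}\label{rem}
|x^T\Delta|\le C\|x\|_V\|h\|_V,\qquad
|x^TR|\le C\min\big(\|x\|_1\|h\|_V^2,\ \|h\|_1\|h\|_V\|x\|_V\big).
\end{equation}

\begin{lemma}\label{l4}
$\max_{x\in\mathcal X}\{\|(\hS-S)x\|_\infty+|x^T\bar R|\}=O_P(\rho)$.
\end{lemma}

\begin{proof}
We have $\hS=\bN(r-\Delta)^{\otimes2}$. For $y=e_l$, therefore,
\[
y^T(S-\hS)x=\bN\{(y^Tr)x^TV+(x^Tr)y^TV\}\,h
+\bN\{(y^Tr)x^TR+(x^Tr)y^TR-(y^T\Delta)x^T\Delta\}.
\]
Each coordinate $f$ of the first integrand is predictable, with $\bA f=0$ and $|f|\le C(|r^Tx|+\|x\|_V)$. There are at most $2p^3$ such processes. By \eqref{bern}, the first term is uniformly $O_P(\lambda\|h\|_1)=O_P(s\lambda^2)$.

By \eqref{rem} and $\|h\|_V\le C\|h\|_1$, both $x^TR$ and the second integrand are bounded in absolute value by
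\[
C\min\big\{\|x\|_1\|h\|_V^2,\ \|h\|_1\|h\|_V(\|x\|_V+|r^Tx|)\big\}.
\]
Applying $\bN$ and the Cauchy--Schwarz inequality gives the bound
\[
C\min\big\{L\|h\|_D^2,\ \|h\|_1\|h\|_D(\|x\|_D+\|x\|_S)\big\}.
\]
This is $O_P(\rho)$ by Lemma \ref{l3} and \eqref{sup}.
\end{proof}

\begin{lemma}\label{l5}
W.h.p.\ every $F_j$ has a minimizer. Put $\sigma=\|u\|_\Sigma$. Then $\sigma$ is bounded away from zero and infinity, and
\[
IV=o_P(N^{-1/2}),\qquad\|\hat u-u\|_2+|\hat\sigma_c-\sigma|=o_P(1),\qquad\sqrt Nu^TU/\sigma\toD\mathcal N(0,1).
\]
\end{lemma}

\begin{proof}
Put $\xi_j=(\hS-\Sigma)m_j$ and $\chi_j=\|(\xi_j)_{B_j}\|_2$. By \eqref{sup} and Lemma \ref{l4}, $\max_j\|\xi_j\|_\infty=O_P(\lambda)$. By \eqref{bern}, the coordinates of $(S-\Sigma)m_j$ and of $U$ have second moments $O(1/N)$. Markov's inequality and Lemma \ref{l4} then give
\begin{equation}\label{avg}
\sum_j|c_j|\big(\chi_j^2+\|U_{B_j}\|_2^2\big)=O_P(d/N).
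\end{equation}

By \eqref{kkt},
\begin{equation}\label{obj}
F_j(m_j+v)-F_j(m_j)=\tfrac12\|v\|_{\hS}^2+v^T\xi_j+\gamma\{\|m_j+v\|_1-z_j^T(m_j+v)\}.
\end{equation}
Write $B=B_j$. The expression in braces is at least $\|v_{B^c}\|_1/2$. In case (a) the set $B^c$ is empty. In case (b), $\max_j\|\xi_j\|_\infty\le\gamma/4$ w.h.p. So every $v$ with $F_j(m_j+v)\le F_j(m_j)$ satisfies
\begin{equation}\label{basic}
\tfrac12\|v\|_{\hS}^2+\tfrac\gamma4\|v_{B^c}\|_1\le\chi_j\|v\|_2 .
\end{equation}

We claim that, uniformly over $j$ and such $v$,
\begin{equation}\label{re}
|v^T(G-\Sigma)v|\le o_P(1)\|v\|_\Sigma^2,\qquad G\in\{\hS,D\}.
\end{equation}
For $v_B$ in place of $v$, this follows from \eqref{net} with $t=\log(Np)$ and from $d\|\hS-S\|_\infty=o_P(1)$. That settles case (a). In case (b) we have $\|v_B\|_\Sigma\le C\|v\|_\Sigma$. Also \eqref{basic} gives $\|v_{B^c}\|_1\le O_P(\sqrt d\lambda/\gamma)\|v\|_2$, and so $\|v\|_1\le O_P(\sqrt d)\|v\|_2$. The entries outside $B\times B$ therefore contribute at most
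\[
2\|G-\Sigma\|_\infty\|v\|_1\|v_{B^c}\|_1\le O_P(d\lambda^2/\gamma)\|v\|_2^2=o_P(1)\|v\|_2^2 .
\]
This proves \eqref{re}.

By \eqref{basic} and \eqref{re} these sublevel sets are bounded, so minimizers exist. Moreover $v_j=\hat m_j-m_j$ satisfies, w.h.p.\ for all $j$,
\begin{equation}\label{vj}
\|v_j\|_2+\|v_j\|_{\hS}+\|v_j\|_D\le C\chi_j,\qquad\gamma\|(v_j)_{B_j^c}\|_1\le C\chi_j^2 .
\end{equation}
Using $-\dot\ell(\hb)=U-\bN\Delta$ and \eqref{rem}, we get
\[
|v_j^T\dot\ell(\hb)|\le C\chi_j\|U_{B_j}\|_2+\|U\|_\infty\|(v_j)_{B_j^c}\|_1+C\chi_j\|h\|_D .
\]
The middle term is zero in case (a) and $o_P(1)\chi_j^2$ in case (b). By \eqref{avg},
\[
IV=O_P\big(d/N+\sqrt{ds\lambda^2/N}\big)=o_P(N^{-1/2}).
\]

Next, \eqref{avg} and \eqref{vj} give $\|\hat u-u\|_2+\|\hat u-u\|_{\hS}=o_P(1)$. For $G\in\{\hS,H\}$ we have $|u^T(G-\Sigma)u|=O_P(\sqrt d\lambda)=o_P(1)$. Hence $\hat\sigma_c=\|\hat u\|_{\hS}=\sigma+o_P(1)$. Lemma \ref{l2} bounds $\sigma$ above. Since $\|c\|_\infty\ge1/a_*$, we also have $2M\sigma\ge\|\Sigma u\|_\infty\ge1/a_*-a_*\gamma$.

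Finally, $\sqrt Nu^TU/\sigma$ is the value at $\tau$ of a martingale with jumps at most $C\sqrt{d/N}\to0$. Its predictable variation at $\tau$ is $u^THu/\sigma^2$, which tends to one in probability. These two properties imply asymptotic normality at $\tau$, by Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1).
\end{proof}

\paragraph{Two designs.}
Take one stratum of identically distributed subjects, baseline hazard one, and $C_i=\tau=1$. There are $q+1$ covariates, indexed by $0,\dots,q$, and the target is $\beta_0^0$. Assume
\[
\gamma\to0,\quad\lambda\to0,\quad N\lambda^2\to\infty,\quad\lambda\ge C_0\sqrt{\log(q+1)/N},\quad\max(1/q,8\gamma)\le a\le1 .
\]
Put $\one=(0,1,\dots,1)^T$ and $\nu=e_0-a\one$. Let $\zeta$ be uniform on $\{-1,1\}^{q+1}$. Let $Z=\zeta_0(\nu+\zeta)$ with probability $q/(q+1)$, which we call the regular branch, and $Z=\one$ otherwise. Let $X=\varsigma Z$, where $\varsigma$ is independent of $Z$ and equals $2$ or $-1/2$ with probabilities $1/5$ and $4/5$. The first three moments of $\varsigma$ are $0$, $1$ and $3/2$. Hence $\|X\|_\infty\le4$, $EX=0$ and
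\[
EXX^T=\frac q{q+1}\,\Gamma,\qquad\Gamma=I_{q+1}+\nu\nu^T+\one\one^T/q .
\]
\begin{itemize}
\item \emph{Design I} has $a^2q\le1$, $aq^2\lambda^2=O(N^{-1/2})$ and $\beta^0=\kappa\lambda g$. Here $g=\one+(aq/2)e_0$ and $\kappa>0$ is a small absolute constant. Note that $q\lambda\to0$, $\|g\|_1\le2q$ and $\|g\|_2^2\le2q$.
\item \emph{Design II} has $\beta^0=0$ and $q=\lfloor\epsilon\sqrt N\rfloor$, for a fixed $\epsilon\in(0,1)$.
\end{itemize}
Constants below do not depend on $\epsilon$. Write $m$ for the population direction of coordinate $0$, and $\mathcal T=\sqrt N(\hat b_0-\beta_0^0)/\hat\sigma_{e_0}$.

\begin{lemma}\label{l6}
In both designs, for large $N$ and with absolute constants,
\[
c_1\le\lambda_{\min}(\Sigma),\quad\lambda_{\max}(\Sigma)\le C(1+a^2q),\quad
\|\Theta e_0\|_1\le C+\frac{Caq}{1+a^2q},\quad\max_{l\ge1}\|\Theta e_l\|_1\le C .
\]
Moreover $\Sigma m=e_0-\gamma(e_0+\one)$, and $m=\mu_0e_0+\mu\one$ with $\mu_0\asymp1$ and $\mu\asymp a/(1+a^2q)$. In Design I, $\|\Sigma g\|_\infty\le C$.
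\end{lemma}

\begin{proof}
In Design II the times are independent of the covariates, so $\Sigma=\omega\Gamma$ for a scalar $\omega\asymp1$.

In Design I put $\hat\mu_n(t)=N^{-1}\sum_i1(Y_i\ge t)w_iX_i^{\otimes n}$ for $n=0,1$. Then
\[
\Sigma=E\{(1-e^{-w})XX^T\}-E\int_0^1\hat\mu_1\hat\mu_1^T/\hat\mu_0\,dt .
\]
Outside an event of probability $e^{-c_1N}$, we have $\hat\mu_0(1)\ge c_1$. For a unit vector $y$, the variable $y^T\hat\mu_1(t)$ has variance $O(1/N)$ and mean $E\{(we^{-tw}-e^{-t})y^TX\}=O(\sqrt q\lambda)$. So the second matrix has operator norm $O(q\lambda^2)$. Also $|e^{-w}-e^{-1}|\le C|X^T\beta^0|$. Thus $\Sigma=\omega\Gamma+\mathcal E$ with $\omega=(1-e^{-1})q/(q+1)$, where $\mathcal E$ has operator norm $O(q\lambda)$ and $\|\mathcal Ee_0\|_2=O(\sqrt q\lambda)$. In particular $e_0^T\mathcal E\one$ and $e_0^T\mathcal Eg$ are $o(1)$.

The eigenvalue bounds follow in both designs. The matrix $\Sigma$ is invariant under permutations of the coordinates $1,\dots,q$. Since $aq\ge1$, up to factors $1+o(1)$ we have
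\[
\Sigma_{00}=2\omega,\qquad\Sigma_{01}=-a\omega,\qquad\one^T\Sigma\one/q=(2+a^2q)\omega .
\]
Up to such factors, the solution of $\Sigma(\mu_0e_0+\mu\one)=e_0-\gamma(e_0+\one)$ is
\[
\mu_0=\frac{(1-\gamma)(2+a^2q)-\gamma aq}{\omega(4+a^2q)},\qquad
\mu=\frac{a(1-\gamma)-2\gamma}{\omega(4+a^2q)} .
\]
Because $8\gamma\le a\le1$, both are positive and have the stated orders. This vector satisfies \eqref{kkt}, so it equals $m$.

Taking $\gamma=0$ gives the bound on $\Theta e_0$. The entries of $\Theta$ are bounded, and so is $\Theta_{11}+(q-1)\Theta_{12}=\one^T\Theta\one/q$. This bounds the other columns. In Design I, $e_0^T\Gamma g=0$, so $(\Sigma g)_0=o(1)$. For $l\ge1$, $(\Sigma g)_l=\one^T\Sigma g/q=O(1)$.
\end{proof}

\begin{lemma}\label{l7}
In Design I, $\mathcal T\toD\mathcal N(0,1)$ implies $\sqrt N(\gamma q\lambda+aq^2\lambda^2)\to0$.
\end{lemma}

\begin{proof}
Case (a) and \eqref{weak} hold with $s=p=q+1$ and $L=Caq$. Computing $R$ at $h=-\beta^0$ gives $-\dot\ell(0)=U+D\beta^0-\bN R$. For small $\kappa$, Lemma \ref{l6} gives $\|\Sigma\beta^0\|_\infty\le\lambda/4$. By \eqref{sup} and \eqref{rem}, both $\|(D-\Sigma)\beta^0\|_\infty$ and $\|\bN R\|_\infty$ are $O_P(q\lambda^2)=o_P(\lambda)$. So w.h.p.\ $\|\dot\ell(0)\|_\infty<\lambda$, which forces $\hb=0$ and $h=-\beta^0$.

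In \eqref{dec} we now have $I=-\gamma\|\beta^0\|_1\le-\kappa\gamma q\lambda$. By \eqref{bern}, $II=O_P(q\lambda/\sqrt N)$. By Lemma \ref{l5}, it remains to show that $III\ge c_1aq^2\lambda^2$ w.h.p.

Put $x=m^TX$, $y=g^TX$ and $W=\one^T\zeta$. On the regular branch, $(m^TZ)(g^TZ)^2$ equals $(2\mu_0-aq\mu+\mu W)W^2$ if $\zeta_0=1$, and $\mu(aq-W)^3$ if $\zeta_0=-1$. Its mean there is
\[
\mu_0q+\mu aq^2+\mu a^3q^3/2>0,
\]
and its second moment is $O(q^2)$. On the other branch it equals $\mu q^3$. Since $\mu\asymp a$ and $aq\ge1$,
\[
E(xy^2)\asymp E|xy^2|\asymp aq^2,\qquad E(xy^2)^2\le Cq(aq^2)^2 .
\]

For a function $\psi$ of $X$, let $\bar\psi$ be its risk-set mean at $(t,\beta^0+\alpha h)$. Uniformly in $t$ and $\alpha$,
\[
|\bar\psi-E\psi|=O_P\big\{q\lambda E|\psi|+(E\psi^2/N)^{1/2}\big\}.
\]
Indeed, the exponential weights and $e^tP(Y\ge t\mid X)$ are all $1+O(q\lambda)$. The centered process $N^{-1}\sum_i1(Y_i\ge t)\psi(X_i)$ has supremum $O_P\{(E\psi^2/N)^{1/2}\}$, by symmetrization and Kolmogorov's inequality for the terms ordered by $Y_i$.

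It follows that $\bar x=o_P(1)$, $\bar y=o_P(\sqrt q)$ and $\overline{xy^2}=E(xy^2)\{1+o_P(1)\}$. Comparison with full-sample averages gives $\overline{y^2}=O_P(q)$ and $\overline{xy}=O_P(\sqrt q)$. Hence, uniformly,
\[
K^\alpha(m,g,g)=\overline{xy^2}-\bar x\,\overline{y^2}-2\bar y\,\overline{xy}+2\bar x\bar y^2=E(xy^2)\{1+o_P(1)\}.
\]
The fraction of subjects who fail tends to $1-e^{-1}$. So \eqref{taylor} gives the required bound on $III$.
\end{proof}

\begin{lemma}\label{l8}
In Design II with $\epsilon$ below an absolute constant, $\mathcal T$ does not converge to $\mathcal N(0,1)$ along any subsequence.
\end{lemma}

\begin{proof}
Write $[F]_n=(E|F|^n)^{1/n}$. Put $\xi=(S-\Sigma)m$ and $v^\circ=-\Theta\xi$. We have $\|m\|_\Sigma\asymp1$, $\|m\|_1\le C\sqrt q$ and $\mu\ge c_1/q$. By \eqref{bern} and Lemma \ref{l6},
\begin{equation}\label{mom}
\max_{l\ge1}[v_l^\circ]_{16}\le C/\sqrt N,\qquad
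\big[\|v^\circ\|_\Sigma\big]_8+\big[\|U\|_2\big]_8\le C\sqrt{q/N}.
\end{equation}
Let $\Omega$ be the event that $\hb=0$, $|v_0^\circ|\le\mu_0$, and $|x^T(S-\Sigma)x|\le C\epsilon\|x\|_\Sigma^2$ for all $x$. Then $P(\Omega)\to1$, using \eqref{net} with $t=q$ for the last property. Take $\epsilon$ with $C\epsilon\le1/2$. On $\Omega$ we have $\hS=S$ and $\hat b_0=(m+\hat v)^TU$, where $\hat v=\hat m_0-m$.

\emph{Step 1: $\hat v$ is close to $v^\circ$.} Up to a constant, \eqref{obj} is $\frac12\|v+S^{-1}\xi\|_S^2$ plus a nonnegative term that vanishes when $m+v\ge0$ coordinatewise. Also $\|S^{-1}\xi+v^\circ\|_\Sigma\le C\epsilon\|v^\circ\|_\Sigma$ on $\Omega$. So for every $v'$ with $m+v'\ge0$,
\[
\|\hat v-v^\circ\|_\Sigma\le C\|v'-v^\circ\|_\Sigma+C\epsilon\|v^\circ\|_\Sigma .
\]
Put $y_0=0$ and $y_l=v_l^\circ1(|v_l^\circ|>\mu/2)$ for $l\ge1$, and let $\bar y=\one^Ty/q$. If $|\bar y|\le\mu/2$, take $v'=v^\circ-y+\bar y\one$. Then $v'-v^\circ$ is orthogonal to $e_0$ and $\one$, and on that subspace $\Sigma$ is multiplication by $\omega$. If $|\bar y|>\mu/2$, take $v'=0$. In either case $m+v'\ge0$ and
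\[
\|v'-v^\circ\|_\Sigma\le C\|y\|_2+2\|v^\circ\|_\Sigma|\bar y|/\mu .
\]
Since $|y_l|\le2(v_l^\circ)^2/\mu$, we have $[y_l]_8\le C\epsilon/\sqrt N$ and $[\bar y/\mu]_8\le C\epsilon^2$. With \eqref{mom} this gives
\begin{equation}\label{close}
\big[\|\hat v-v^\circ\|_\Sigma1_\Omega\big]_4\le C\epsilon\sqrt{q/N},\qquad
\big[\sqrt N(\hat v-v^\circ)^TU1_\Omega\big]_2\le C\epsilon^2 .
\end{equation}

\emph{Step 2: the mean of $\xi^T\Theta U$.} Order the observed failures. At the $j$th one the risk set has $n_j=N-j+1$ members, and the residual is $\sum_i\pi_{ji}X_i$, where
\[
\pi_{ji}=1(i\text{ fails})-1(i\text{ is at risk})/n_j .
\]
The covariates are centered, mutually independent and independent of the $\pi_{ji}$. Hence
\[
E(\xi^T\Theta U)=E(m^TS\Theta U)=\frac{E\Pi}N\,E\{(m^TX)X^T\Theta X\},\qquad
\Pi=\frac1N\sum_{j,j',i}\pi_{ji}^2\pi_{j'i}.
\]
The sum over $i$ is $0$ if $j'>j$. It is $(1-1/n_j)(1-2/n_j)$ if $j'=j$, and $-(1-1/n_j)/n_{j'}$ if $j'<j$. So $|\Pi|\le2$ and, in probability,
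\[
\Pi\to\int_0^{1-1/e}\{1+\log(1-t)\}\,dt=e^{-1}.
\]

Next, $E\{(m^TX)X^T\Theta X\}=\frac3{2\omega}E\{(m^TZ)Z^T\Gamma^{-1}Z\}$. The branch $Z=\one$ contributes a positive amount. Let $P_0$ be the orthogonal projection on the span of $e_0$ and $\one$. On the regular branch,
\[
Z^T\Gamma^{-1}Z=q+1-\|P_0\zeta\|_2^2+\|\nu+P_0\zeta\|_{\Gamma^{-1}}^2 .
\]
As $\nu^T\Gamma^{-1}\nu\le1$ and $\Gamma\succeq I_{q+1}$, this differs from $q$ by a variable with bounded second moment. On the same branch $m^TZ$ has mean $\mu_0$ and bounded second moment. So this branch contributes $q\mu_0+O(1)$. For large $N$ we conclude that $\sqrt NE(\xi^T\Theta U)\ge c_1\epsilon$.

\emph{Step 3: conclusion.} On $\Omega$, $\sqrt N\hat b_0$ equals
\[
\Xi=\sqrt N\{m^TU-\xi^T\Theta U+(\hat v-v^\circ)^TU1_\Omega\}.
\]
By \eqref{bern}, \eqref{mom} and \eqref{close}, $\Xi$ has bounded second moment. By Step 2, $E\Xi\le-c_1\epsilon+C\epsilon^2$, which is negative for small $\epsilon$. Also $\|\hat v\|_S=o_P(1)$ and $m^T(S-\Sigma)m=O_P(\sqrt{q/N})$, so $\hat\sigma_{e_0}=\|m\|_\Sigma+o_P(1)$. If $\mathcal T$ converged to $\mathcal N(0,1)$ along a subsequence, so would $\Xi/\|m\|_\Sigma$. Uniform integrability would then give $E\Xi\to0$, a contradiction.
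\end{proof}

\section{Proofs of Main Theorems}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Since $\sqrt N\lambda$ is bounded below, \eqref{growth} implies \eqref{weak}. By \eqref{kkt}, \eqref{sup} and Lemmas \ref{l3} and \ref{l4},
\[
|I|\le a_*\gamma\|h\|_1=O_P(\gamma s\lambda),\qquad II=O_P(s\lambda^2),\qquad III=O_P(\rho).
\]
All three are $o_P(N^{-1/2})$. Feasibility and \eqref{clt} now follow from \eqref{dec} and Lemma \ref{l5}.

Suppose $\gamma L\to0$. Then $c^T\hT c=c^T\hat u=c^Tu+o_P(1)$, and
\[
|c^Tu-\sigma^2|\le\|c-\Sigma u\|_\infty\|u\|_1\le a_*^2\gamma L\to0 .
\]
Lemma \ref{l2} gives $\|u-\Theta c\|_\Sigma\le a_*\sqrt{\gamma L}$, so $\sigma^2=c^T\Theta c+o(1)$. As $\sigma$ is bounded below, the last claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:old}}]
In that setting subjects are identically distributed within strata. Let $\eta_{k0}(t)$ be the population risk-set mean at $\beta^0$. The limiting information is $\Sigma_*=\sum_kr_k\Sigma_k$, where $\Sigma_k=E[\delta_i\{X_i-\eta_{k0}(Y_i)\}^{\otimes2}]$ for $k(i)=k$. Put $L_*=\|\Sigma_*^{-1}\|_{1,1}\ge c_1$ and $\varepsilon_N=\max_k|n_k/N-r_k|+s_0\lambda$, where $s_0\ge1$ is the sparsity. The hypotheses give Assumptions \ref{a1}--\ref{a3}, $\lambda_{\min}(\Sigma_*)\ge c_1$, and
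\[
\lambda\asymp\sqrt{\log(p)/N},\qquad\gamma\asymp L_*\varepsilon_N,\qquad L_*^2\varepsilon_Np\sqrt{\log p}\to0 .
\]
With $\hat\mu_{0k}(t)=n_k^{-1}\sum_{k(i)=k}1(Y_i\ge t)w_i$,
\[
\Sigma=\sum_k\frac{n_k}N\Big\{\Sigma_k-E\int_0^\tau\hat\mu_{0k}(\hat\eta_k-\eta_{k0})^{\otimes2}\,d\Lambda_{0k}\Big\}.
\]
Each coordinate of $\hat\mu_{0k}(\hat\eta_k-\eta_{k0})$ is an average of $n_k$ bounded, centered, independent variables. So $\|\Sigma-\Sigma_*\|_\infty\le C\varepsilon_N$ and $L_*\|\Sigma-\Sigma_*\|_{1,1}\to0$. Hence Assumption \ref{a4} holds, and we may take $L\asymp L_*$. Take $s=p$. Then $p/\sqrt N$, $\gamma L$ and both terms of \eqref{growth} are $O(L_*^2\varepsilon_Np\sqrt{\log p})$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries \ref{cor:dense} and \ref{cor:ci}}]
In Corollary \ref{cor:dense}, $s^2\log p=o(\gamma^{-2})$ and $d\le\gamma^{-2}=o(\sqrt N)$. Also $\lambda=O(N^{-3/8})$, so $\lambda+d\lambda^2=o(N^{-1/4})$. Thus \eqref{growth} and (b) hold.

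The coverage statement is immediate from \eqref{clt}. For the last statement, apply the proof of Theorem \ref{thm:main} to $c=J^T\omega/\|J^T\omega\|_2$, for each fixed $\omega\ne0$. Let $F$ be the deterministic matrix with $\omega^TF\omega=\|\sum_j(J^T\omega)_jm_j\|_\Sigma^2$. By Lemma \ref{l5}, its eigenvalues are bounded away from zero and infinity, and $J\hT\hS\hT^TJ^T=F+o_P(1)$. The Cram\'er--Wold device, along subsequences on which $F$ converges, finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
Put $\bar s=s\sqrt{\log p}$ and $b=\min(L\bar s,\bar s^2)$. Both conditions include
\begin{equation}\label{curv}
\min(L,\sqrt s)\,s\log p=o(\sqrt N).
\end{equation}

\emph{Sufficiency.} If $p=o(\sqrt N)$, use Theorem \ref{thm:main}(a) with $\gamma=0$. In part (ii), make the same choice for those $N$ with $p\le b$. For the remaining $N$ we have $b=o(\sqrt N)$, and \eqref{curv} gives $\bar s\lambda\to0$. We claim that
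\[
\bar sb\lambda^2\asymp\frac b{\sqrt N}\cdot\frac{s\log^{3/2}p}{\sqrt N}\to0 .
\]
The second factor is bounded if $s\le\log p$, because $\log p=O(N^{1/5})$. By \eqref{curv} it is also bounded if $\min(L,\sqrt s)\ge\sqrt{\log p}$. In the remaining case $L<\sqrt s$, and $\bar sb\lambda^2\le C(Ls\log p)^2/N\to0$ by \eqref{curv}.

Now take $\gamma=\varepsilon_N/\bar s$, with $\varepsilon_N\to0$ sufficiently slowly. Then $d\le Ab/\varepsilon_N^2$, so \eqref{growth} and (b) hold.

\emph{Necessity.} Suppose $\gamma$ is valid, and that the stated quantity exceeds $2\epsilon_1\sqrt N$ along a subsequence, for some $\epsilon_1>0$. We work along that subsequence. Since $s\le p$, we have $p\to\infty$ and $N\lambda^2\to\infty$. Every model used below has one stratum of identically distributed subjects, baseline hazard one and $C_i=\tau=1$.

\emph{Step 1: $\gamma\sqrt{\log p}\to0$.} Take a single covariate, uniform on $\{-1,1\}$, and $\beta^0=\lambda/4$. Then $\Sigma\to1-e^{-1}$ and, as in Lemma \ref{l7}, $\hb=0$ w.h.p. By \eqref{bern} and Lemma \ref{l4} with $x=e_1$, both $D$ and $\hS$ are $\Sigma+O_P(N^{-1/2})$; these facts do not involve $\gamma$. Also $\bar R=O_P(\lambda^2)=o_P(N^{-1/2})$. The solution of \eqref{qp} is $(1-\gamma)/\hS$. The studentized statistic is therefore
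\[
\sqrt{N/\Sigma}\;U-\frac\gamma{1-\gamma}(N\hS)^{1/2}\beta^0+o_P(1).
\]
The first term is asymptotically standard normal, so validity forces $\gamma\sqrt N\lambda\to0$.

\emph{Step 2: $\gamma\bar s\to0$ and \eqref{curv} holds.} For $s=1$ this follows from Step 1 and the bound on $\log p$. For $s\ge2$, use Design I with
\[
q=\big\lfloor\min\{s-1,\ 1/(8\gamma),\ \sqrt N/\log p\}\big\rfloor,\qquad a=1/q .
\]
This model belongs to $\mathcal P^\circ$ by Lemma \ref{l6}. Lemma \ref{l7} gives $\gamma q\sqrt{\log p}+q\log (p)/\sqrt N\to0$. So the minimum is eventually $s-1$. Hence $\gamma\bar s\to0$ and $s\log p=o(\sqrt N)$.

Now use Design I again, with
\[
q=s-1,\qquad aq=\min\{L,\ \sqrt q,\ \sqrt N/(q\log p)\}.
\]
For large $N$ we have $a\ge1/q\ge8\gamma$, and the model belongs to $\mathcal P^\circ$. Lemma \ref{l7} gives $aq^2\log p=o(\sqrt N)$. So the third entry is eventually not the minimum, and \eqref{curv} follows.

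\emph{Step 3: contradiction.} By \eqref{curv}, the first term of the stated quantity eventually exceeds $\epsilon_1\sqrt N$. Use Design II with a small $\epsilon<\epsilon_1$, so that $q+1\le p$.

In part (i) take $a=1$. Lemma \ref{l6} gives $\|\Theta\|_{1,1}\le C$, so the model belongs to $\mathcal P$.

In part (ii) take $a=\max(1/q,8\gamma)$. Since $q\le\min(L\bar s,\bar s^2)$ and $\gamma\bar s\to0$, eventually $aq\le L$ and $a^2q\le1$. So the model belongs to $\mathcal P^\circ$.

In both parts Lemma \ref{l8} contradicts validity.
\end{proof}

\end{document}
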